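\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[letterpaper,margin=1in]{geometry}
\usepackage[colorlinks,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\fold}[1]{\langle#1\rangle}
\newcommand{\alibi}{L^{\star}}

\title{Balanced Positional LSH:\\ Equal-Size Blocks for Attention with Linear Biases}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Wolfson and Wagner showed that the ALiBi matrix $e^{-|i-j|/\sigma}$ is the expectation of a random binary block mask, which reduces biased attention to regular attention inside the blocks. Their block sizes are unbounded, and the largest block among $s$ masks has order $\sigma\log s$ tokens. We ask how small the largest block can be. We show that the Laplacian kernel on the line has an exact locality-sensitive hashing (LSH) scheme in which \emph{every bin has length exactly $2\sigma$} and consists of two intervals. Hence ALiBi is exactly the expectation of masks whose blocks never exceed $\lceil2\sigma\rceil+1$ tokens. This is optimal when $2\sigma$ is an integer, and within one token of optimal otherwise. For a class of biases that includes the summable KERPLE biases, we attain the optimal block size up to a universal constant factor. This gives spectral norm convergence at the Monte Carlo rate, which independent contiguous masks cannot achieve for heavy-tailed KERPLE. Finally, we exhibit convex biases with row sums below $3$ that force arbitrarily large blocks.
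\end{abstract}

\section{Introduction}

Attention with Linear Biases (ALiBi) \cite{press} multiplies the attention weight between positions $i$ and $j$ by $e^{-|i-j|/\sigma}$. Wolfson and Wagner \cite{ww} interpret this factor as a collision probability. Their \emph{positional LSH} scheme draws a random partition of the context in which $i$ and $j$ share a block with probability exactly $e^{-|i-j|/\sigma}$. Running regular attention inside the blocks of $s$ such partitions, and pooling the results, approximates ALiBi-biased attention.

The largest block determines the context length that the regular attention routine must support. The scheme of \cite{ww} uses intervals of Gamma-distributed width. A typical block has about $2\sigma$ tokens, but the largest one grows like $\sigma\log s$. With intervals this is unavoidable, since distant tokens must sometimes collide, and they bring along all the tokens between them. For polynomially decaying biases such as KERPLE \cite{kerple}, the growth in $s$ becomes polynomial. The convenient alternative, cutting the context into intervals of one fixed length, gives the wrong kernel even after a random shift.

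The framework of \cite{ww} does not require blocks to be intervals. We therefore ask:
\begin{center}
\emph{Can ALiBi be represented exactly with blocks that all have the same size?}
\end{center}
There is no slack in this question. The expected size of a token's block equals a row sum of the bias matrix, so the common size would have to be about $2\sigma$, and no scheme could do better.

Our main result, Theorem~\ref{thm:main}, answers the question positively: exactly on the real line, and up to rounding on token positions. It suffices to let each block have one gap. The proof starts from an identity. Cut an interval of length $2\sigma$ at a uniform point, and pull the two pieces apart by an exponential distance of mean $\sigma$. The mean normalized autocorrelation of the resulting set is exactly the Laplacian kernel. Most of the work is to turn this random set into a random \emph{partition}. Each gap must be filled exactly by pieces of other such sets, without disturbing the joint law of cut point and gap.

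We then go beyond ALiBi. The spectral norm and block size bounds of \cite{ww} are proved for ALiBi only, and their extension to other biases is left open there. Theorem~\ref{thm:general} and Corollary~\ref{cor:alg} give both for every integrable bias with a nonnegative, nonincreasing second derivative.

\section{Our Results in Detail}

We write $\norm{\cdot}$ for the spectral norm, $\norm{\cdot}_{\max}$ for the largest absolute entry, and $|A|$ for the Lebesgue measure of $A\subset\R$.

\textbf{Masks and LSH.}
A partition of $\{1,\ldots,n\}$ into \emph{blocks} defines a \emph{mask} $M\in\{0,1\}^{n\times n}$, where $M_{ij}=1$ if and only if $i$ and $j$ share a block. A \emph{run} is a maximal set of consecutive indices in a block. A mask is \emph{contiguous} if each block is a single run. A \emph{positional LSH scheme} for a bias matrix $L$ is a distribution over masks with $\E[M]=L$. Likewise, an LSH scheme for a kernel on $\R$ is a random partition of $\R$ into \emph{bins}, such that the probability that two points share a bin is their kernel value. Restricting it to $\{1,\ldots,n\}$ gives a positional scheme.

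\textbf{Biases.}
We consider $L_{ij}=g(|i-j|)$ and put $R=\sum_{t\in\Z}g(|t|)$. Every positional LSH scheme satisfies
\begin{equation}\label{eq:rowsum}
 \E[\text{size of the block containing }i]=\sum_{j=1}^nL_{ij},
\end{equation}
and for the middle token the right side tends to $R$ as $n\to\infty$. Thus no bound on the block size that holds for all $n$ can be smaller than $R$. The ALiBi matrix $\alibi$ has $g(t)=e^{-t/\sigma}$ and $R=\coth\frac1{2\sigma}>2\sigma$.

\begin{theorem}[equal-size LSH]\label{thm:main}
For every $\sigma>0$, the kernel $e^{-|x-y|/\sigma}$ on $\R$ has an LSH scheme in which every bin is a union of two half-open intervals of total length exactly $2\sigma$. Moreover:
\begin{enumerate}
\item For every $n$, the matrix $\alibi$ has a positional LSH scheme in which every block has at most two runs and at most $\lceil2\sigma\rceil+1$ tokens.
\item For all sufficiently large $n$, every positional LSH scheme for $\alibi$ has, with positive probability, a block of at least $\lfloor2\sigma\rfloor+1$ tokens.
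\end{enumerate}
\end{theorem}

The two bounds coincide when $2\sigma$ is an integer, as in the standard eight-head setting $\sigma=2,4,\ldots,256$ of \cite{press}. For comparison, Theorem~2.1 of \cite{ww} bounds the largest block among $s$ samples by $1+\sigma(3\ln(s/\delta)+2)$ with probability $1-\delta$. Hashing coordinates independently extends our scheme to the kernel $e^{-\norm{x-y}_1/\sigma}$ on $\R^k$, with all bins of volume $(2\sigma)^k$.

The next theorem matches the lower bound $R$ up to a constant factor for many other biases.

\begin{theorem}[bounded blocks beyond ALiBi]\label{thm:general}
Let $g:[0,\infty)\to[0,1]$ be continuous and integrable, with $g(0)=1$. Suppose $g$ is twice continuously differentiable on $(0,\infty)$, and $g''$ is nonnegative and nonincreasing. Then for every $n$, the matrix $L_{ij}=g(|i-j|)$ has a positional LSH scheme in which every block has at most $48R$ tokens.
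\end{theorem}

This covers every integrable mixture of ALiBi kernels. Examples are logarithmic KERPLE, $g(t)=(1+r_2t)^{-r_1}$ with $r_1>1$, and power KERPLE, $g(t)=\exp(-r_1t^{r_2})$ with $0<r_2\le1$.

\textbf{Attention.}
Given $Q,K,V\in\R^{n\times d}$, let $P$ be the row-stochastic softmax attention matrix without positional bias, either causal or non-causal. For a nonnegative matrix $W$ with unit diagonal, the $W$-biased output is
\[
 T^W_{ij}=\frac{\sum_kP_{ik}W_{ik}V_{kj}}{\sum_kP_{ik}W_{ik}}.
\]
As in \cite{ww}, we measure the sensitivity of an instance by $\beta_P=\min_i\sum_kP_{ik}L_{ik}$.

\begin{corollary}\label{cor:alg}
Let $\widetilde M$ be the mean of $s$ independent masks from Theorem~\ref{thm:main} or Theorem~\ref{thm:general}, and let $B=\lceil2\sigma\rceil+1$ or $B=48R$, respectively. For every outcome of the masks, $T^{\widetilde M}$ can be computed in time $O(ndsB)$ from regular attention operations on at most $B$ tokens each. For $\delta\in(0,1)$, with probability at least $1-\delta$ we have
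\[
 \norm{L-\widetilde M}\le B\sqrt{\frac{8\ln(4n/\delta)}s}
 \qquad\text{and}\qquad
 \norm{T^L-T^{\widetilde M}}_{\max}\le\frac{2\norm V_{\max}}{\beta_P}\sqrt{\frac{\ln(2n/\delta)}s},
\]
the latter simultaneously for all $Q,K,V$.
\end{corollary}

These results require non-contiguous masks.

\begin{proposition}[the cost of contiguity]\label{prop:contig}
Let $\widetilde M$ be the mean of $s$ independent masks from any contiguous positional LSH scheme for $L_{ij}=g(|i-j|)$. Let $t\le n$ be a positive integer with $g(t-1)\ge1/s$. Then with probability at least $1-1/e$, some sampled block has at least $t$ tokens. Furthermore,
\[
 \E\norm{L-\widetilde M}\ge\frac{(1-1/e)\,t-R}{2s}.
\]
\end{proposition}

For ALiBi with $\sigma=256$ and $s=100$ on a long context, every contiguous scheme is thus likely to draw a block of at least $1179$ tokens, while ours never exceeds $513$. For KERPLE with fixed parameters, $1<r_1<2$ and $n=s$, every contiguous scheme has expected spectral error $\Omega(s^{1/r_1-1})$. This is polynomially worse than the rate $O(\sqrt{\log s/s})$ of Corollary~\ref{cor:alg}.

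Finally, having a positional LSH scheme does not imply having a balanced one. The monotonicity of $g''$ in Theorem~\ref{thm:general} cannot be replaced by convexity of $g$ alone.

\begin{proposition}\label{prop:convex}
For every odd $m\ge3$ there is a convex $g$ with $R<3$ that has a contiguous positional LSH scheme, but such that for all sufficiently large $n$, every positional LSH scheme for it has a block of at least $m$ tokens with positive probability.
\end{proposition}

\section{Equal-Size Positional LSH}

This section proves Theorem~\ref{thm:main}. By scaling, we take $\sigma=1$ until Section~\ref{sec:size}. All intervals used in bins are closed on the left and open on the right.

\subsection{The Laplacian Kernel via Split Bins}

\begin{definition}
A \emph{split bin} of \emph{type} $(u,G)\in(0,1]\times(0,\infty)$ is a union of two intervals, called \emph{pieces}, separated by a \emph{gap} of length $G$. The \emph{short} piece has length $u$ and the \emph{long} piece has length $2-u$. They may appear in either order.
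\end{definition}

Let $\nu$ be the probability measure $du\cdot e^{-G}dG$ on types.

\begin{lemma}\label{lem:identity}
If the type of a split bin $A$ has law $\nu$, then $\E|A\cap(A+t)|=2e^{-|t|}$ for all $t\in\R$.
\end{lemma}
\begin{proof}
The quantity $|A\cap(A+t)|$ is unchanged by translating or reflecting $A$. We may therefore take $A$ to be the image of $[0,2)$ under $x\mapsto x+G\cdot\mathbf 1\{x\ge a\}$, with $a$ uniform on $[0,2]$ and $G$ an independent standard exponential. Two points of $[0,2)$ at distance $z$ are mapped to distance $z+G$ with probability $z/2$, and to distance $z$ otherwise. For $\lambda>0$ we have $\E e^{-\lambda G}=1/(1+\lambda)$, so
\begin{align*}
 \int_0^\infty e^{-\lambda t}\,\E|A\cap(A+t)|\,dt
 &=\int_0^2(2-z)\Big(1-\frac{\lambda z}{2(1+\lambda)}\Big)e^{-\lambda z}\,dz\\
 &=\Big[-\frac{(2-z)^2e^{-\lambda z}}{2(1+\lambda)}\Big]_{z=0}^{z=2}=\frac2{1+\lambda}.
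\end{align*}
This is the Laplace transform of $2e^{-t}$. The lemma follows because $\E|A\cap(A+t)|$ is continuous and even in $t$.
\end{proof}

A \emph{pattern} is a partition of an interval $[0,2k)$ into $k$ split bins, for some $k\ge1$. Given a measure $\pi$ on patterns, its \emph{type measure} assigns to a set of types the $\pi$-integral of the number of bins whose type lies in that set.

\begin{lemma}\label{lem:periodic}
If some measure on patterns has type measure $\nu$, then $e^{-|x-y|}$ has an LSH scheme all of whose bins are split bins.
\end{lemma}
\begin{proof}
Let $\pi$ be the measure, and let $k(\mathcal P)$ be the number of bins in a pattern $\mathcal P$. Since $\nu$ has mass one, $k(\mathcal P)\pi(d\mathcal P)$ is a probability measure. Draw $\mathcal P$ from it, tile $\R$ with copies of $\mathcal P$, and shift the tiling by a uniform element of $[0,2k(\mathcal P))$. Different copies contribute different bins. Then $x$ and $x+t$ share a bin with probability
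\[
 \int\frac1{2k(\mathcal P)}\sum_{A\in\mathcal P}|A\cap(A+t)|\;k(\mathcal P)\,\pi(d\mathcal P)
 =\frac12\,\E_\nu|A\cap(A+t)|=e^{-|t|}.\qedhere
\]
\end{proof}

\subsection{Pairs and Quads}\label{sec:templates}

We build patterns from two kinds of \emph{templates}. A template is like a pattern, except that it may contain empty intervals of length $4$. We call these \emph{slots}, draw them as $\square$, and fill them at the end. Type measures are defined for templates in the same way as for patterns.

For $z\in[0,2]$ let $\fold z=\min\{z,2-z\}$, and for $v\in(0,1)$ let
\[
 S(v)=\{v+4k,\ 2-v+4k\;:\;k=0,1,2,\ldots\}.
\]
As $v$ varies, the sets $S(v)$ and $2+S(v)$ partition the positive non-integers. Summing geometric series gives
\begin{equation}\label{eq:omega}
 \sum_{G\in S(v)}e^{-G}=e^2\omega(v),\qquad\sum_{G\in2+S(v)}e^{-G}=\omega(v),
 \qquad\text{where }\ \omega(v)=\frac{\cosh(1-v)}{e\sinh2}.
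\end{equation}
In particular, $(1+e^2)\int_0^1\omega=1$. We ignore degenerate parameter values below, as they will have measure zero.

\textbf{Pairs.}
Take bins $A,A'$ with short pieces $u,v$, and arrange their pieces from left to right as
\begin{equation}\label{eq:pair}
 A\quad\square^{k}\quad A'\quad A\quad\square^{k'}\quad A'.
\end{equation}
The gap of $A$ consists of $k$ slots and the inner piece of $A'$, which we may choose to be either the short or the long one. The same holds with the roles exchanged. Thus we can give $A$ any gap in $S(v)$ and, simultaneously, give $A'$ any gap in $S(u)$.

\textbf{Quads.}
Pairs never produce gaps in $2+S(v)$, so we need a second template. It has four bins $Y,Y',Z,Z'$ and parameters $x,x'\in(0,2)$ and $y,y'\in(0,1)$. The bin $Y$ has short piece $y$, and $Z$ has pieces $x$ and $2-x$. Place the two pieces of $Z$ on the two sides of the short piece of $Y$. This forms a \emph{wrapped unit} $ZYZ$ of length $2+y$, in which
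\begin{equation}\label{eq:Ztype}
 Z\text{ has type }(\fold x,\,y).
\end{equation}
The long piece of $Y$ is a second unit, of length $2-y$. Form two units from $Y',Z'$ in the same way, using $x',y'$. Now arrange the four units as in \eqref{eq:pair}, with the units of $Y$ in place of the pieces of $A$, and the units of $Y'$ in place of the pieces of $A'$. One such arrangement is
\[
 (Z\,Y\,Z)\quad\square^k\quad Y'\quad Y\quad\square^{k'}\quad(Z'\,Y'\,Z').
\]
In every such arrangement, the gap of $Y$ consists of one piece of $Z$, $k$ slots, and the inner unit of $Y'$. We may choose the piece of $Z$ by reflecting $ZYZ$, and we may choose which unit of $Y'$ is the inner one. Neither these choices nor $k$ affect the gaps of $Y',Z,Z'$. In particular, the gap of $Y$ can be either of
\[
 x+(2-y')+4k\qquad\text{and}\qquad(2-x)+(2+y')+4k .
\]
That is, we can give $Y$ any gap in the set
\begin{equation}\label{eq:Ygap}
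 \mathcal G(x,y')=\begin{cases}
 S(y'-x)\setminus\{y'-x\}&\text{if }x<y',\\
 2+S(\fold{x-y'})&\text{if }x>y'.
 \end{cases}
\end{equation}
Simultaneously, we can give $Y'$ any gap in $\mathcal G(x',y)$.

\subsection{Mixing the Templates}

We will draw $(x,y')$ and $(x',y)$ independently. Then, for each bin in a quad, the short piece and the gap are independent. The next lemma supplies their common distribution. It is proved in Section~\ref{sec:coupling}.

\begin{lemma}\label{lem:coupling}
There is a nonnegative, absolutely continuous measure $\mu$ on pairs $(x,y)\in[0,2]\times[0,1]$, of total mass $p>0$, with the following properties. All densities below are on $[0,1]$.
\begin{enumerate}
\item[(a)] Under $\mu$, the coordinate $y$ has constant density $p$.
\item[(b)] Under the restriction of $\mu$ to $\{x>y\}$, the quantity $\fold{x-y}$ has density $\omega$.
\item[(c)] Let $\xi$ be the density of $\fold x$ under $\mu$, and let $\zeta$ be the density of $y-x$ under the restriction of $\mu$ to $\{x<y\}$. Then $1-\xi+\zeta=e^2\omega$.
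\item[(d)] $\xi(v)\le\min\{1-e^{-v},\,1/e\}$ for all $v\in[0,1]$.
\end{enumerate}
\end{lemma}

\begin{lemma}\label{lem:mix}
There is a measure on patterns whose type measure is $\nu$.
\end{lemma}
\begin{proof}
To \emph{draw a gap from} a countable set will mean to pick its element $G$ with probability proportional to $e^{-G}$. Define a measure $\pi'$ on templates as the sum of two parts.
\begin{itemize}
\item \emph{Quads}, with parameters distributed as $\frac1{2p}\,\mu(dx,dy')\,\mu(dx',dy)$. The gaps of $Y$ and $Y'$ are drawn from $\mathcal G(x,y')$ and $\mathcal G(x',y)$.
\item \emph{Pairs}, with parameters distributed as $\frac12(1-\xi(u)-\xi(v))\,du\,dv$. The bin $A$ gets the gap $v$ with probability
\begin{equation}\label{eq:shortprob}
 \frac{e^{-v}-\xi(u)}{1-\xi(u)-\xi(v)},
\end{equation}
and otherwise draws its gap from $S(v)\setminus\{v\}$. The bin $A'$ is treated symmetrically and independently.
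\end{itemize}
By (d), the density of the pairs is positive and $\xi(u)\le e^{-v}\le1-\xi(v)$. So \eqref{eq:shortprob} lies in $[0,1]$.

We compute the type measure of $\pi'$. Fix a short piece length $u$ and a value $v\in(0,1)$. All densities are with respect to $du\,dv$. Primed and unprimed bins contribute equally, which cancels the factors $\frac12$.

\emph{The gap $v$.} By \eqref{eq:Ztype} and (a), the bins $Z,Z'$ contribute density $\xi(u)$. Pairs contribute $e^{-v}-\xi(u)$. The total is $e^{-v}$.

\emph{Gaps in $S(v)\setminus\{v\}$.} Pairs contribute $1-\xi(v)-e^{-v}$. By \eqref{eq:Ygap} and (a), the bins $Y,Y'$ contribute $\zeta(v)$. By (c) and \eqref{eq:omega}, the total is $e^2\omega(v)-e^{-v}=\sum_{G\in S(v)\setminus\{v\}}e^{-G}$. It is divided in proportion to $e^{-G}$, so each $G$ receives density $e^{-G}$.

\emph{Gaps in $2+S(v)$.} Only $Y,Y'$ contribute. By (a) and (b) their density is $\omega(v)$, so again each $G$ receives density $e^{-G}$.

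Thus $\pi'$ has type measure $\nu$. It remains to fill the slots. Each slot was inserted for one particular bin, and a bin with gap $G$ accounts for at most $\lfloor G/4\rfloor$ slots. Hence the $\pi'$-integral $m_1$ of the number of slots satisfies
\[
 m_1\le\E_\nu\lfloor G/4\rfloor=\frac1{e^4-1}<0.02 .
\]
Let $\pi_0$ be the restriction of $\pi'$ to pairs without slots, and let $m_0$ be its mass. Such a pair is a pattern of length exactly $4$. All pairs together have mass $\frac12-p$, and $p=\int_0^1\xi\le1/e$. Therefore $m_0\ge\frac12-\frac1e-m_1>m_1$.

Take the nonnegative measure $\pi'-\frac{m_1}{m_0}\pi_0$, and fill every slot with an independent sample from $\pi_0/m_0$. The bins used for filling restore exactly the type measure that was subtracted. The result is a measure on patterns with type measure $\nu$.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:coupling}}\label{sec:coupling}

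We use a density of the form $F(x)+\Phi(x-y)$, with $\Phi$ supported on $[0,1]$. For such densities (a) is automatic, while (b) and (c) lead to a linear differential equation. We write down its solution, and then verify the marginals, nonnegativity, and (d).

\textbf{The auxiliary function.}
Let
\[
 \tau(v)=\frac{\cos\big(\sqrt3(v-\frac12)-\frac\pi6\big)}{4\cos\big(\frac{\sqrt3}2-\frac\pi6\big)},\qquad
 H(v)=\alpha_1e^v+\alpha_2e^{-v}+\tau(v)-\alpha_3(1-v),
\]
where
\[
 \alpha_1=\frac{e^{-1}-1-e}4\approx-0.8376,\quad
 \alpha_2=\frac{2e+e^2+e^3}4\approx8.2278,\quad
 \alpha_3=\alpha_1+\alpha_2+\tau(0)\approx7.4380 .
\]
Since $\alpha_1e+\alpha_2/e=\frac34$, $\tau(1)=\frac14$ and $\tau''=-3\tau$, we have
\[
 H(0)=0,\qquad H(1)=1,\qquad H''(1)=0 .
\]
Consider the operator $\mathcal Dh(v)=h''(v)+h'(1-v)+h(v)+h(1-v)$. It maps $e^v$ to $2e^v+2e^{1-v}$ and $e^{-v}$ to $2e^{-v}$, and it annihilates $1-v$. It also annihilates $\tau$, which is a multiple of $\sqrt3\cos\theta+\sin\theta$ with $\theta=\sqrt3(v-\frac12)$. Hence
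\begin{equation}\label{eq:ode}
 \mathcal DH(v)=\frac{e^{-1}-1-e}2\,e^v+\frac{1+e+e^3}2\,e^{-v}
 =\cosh(1-v)-\sinh v+e^2\sinh(1-v).
\end{equation}
We have $|\tau'''|<1.4$, so on $[0,1]$
\begin{equation}\label{eq:third}
 H'''\le\alpha_1-\alpha_2/e+1.4<-2 .
\end{equation}
Together with $H''(1)=0$, this shows that $H$ is convex on $[0,1]$. We will also use three values, which follow from the formula for $H$ and are correct to within $10^{-3}$:
\begin{equation}\label{eq:values}
 H(\tfrac12)\approx0.120,\qquad H'(\tfrac12)\approx1.296,\qquad H'(1)\approx1.980 .
\end{equation}

\textbf{The measure.}
Put $c=\omega(1)=1/(e\sinh2)\approx0.1014$, and define
\[
 \varphi=cH,\qquad f=\varphi'-\omega',\qquad\eta=\tfrac12\varphi'(\tfrac12)>0 .
\]
Let $\mu$ have density $\rho(x,y)=F(x)+\Phi(x-y)$ on $[0,2]\times[0,1]$, where
\[
 F(x)=\begin{cases}f(x)&0\le x\le1,\\ \eta(2-x)&1<x\le2,\end{cases}
 \qquad
 \Phi(w)=\begin{cases}\varphi(w)-\eta w&0\le w\le1,\\ 0&\text{otherwise}.\end{cases}
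\]
The terms containing $\eta$ will cancel from the densities in (a)--(c). Their purpose is to make $\rho$ nonnegative. Until we have proved nonnegativity, we regard $\mu$ as a signed measure.

\textbf{Properties (a)--(c).}
For every $y\in[0,1]$ we have $\int_0^2\rho(x,y)\,dx=\int_0^2F+\int_0^1\Phi$, which gives (a).

The density in (b) at $v$ is the sum of the densities of $x-y$ at $v$ and at $2-v$. It equals
\[
 \int_v^{1+v}F+\Phi(v)+\int_{2-v}^2F=\int_v^1f+\varphi(v)=\omega(v),
\]
where the last step uses $\varphi(1)=\omega(1)$. This gives (b). Setting $v=0$ also shows that $\int_0^1f=\omega(0)$.

The densities in (c) are $\zeta(v)=\int_0^{1-v}f$ and
\[
 \xi(v)=F(v)+F(2-v)+\int_0^v\Phi+\int_{1-v}^1\Phi=f(v)+\int_0^v\varphi+\int_{1-v}^1\varphi .
\]
By \eqref{eq:ode},
\[
 (\xi-\zeta)'(v)=\mathcal D\varphi(v)-\omega''(v)-\omega'(1-v)=ce^2\sinh(1-v)=-e^2\omega'(v).
\]
So $\xi-\zeta+e^2\omega$ is constant. Now $\int_0^1(\xi-\zeta)=\mu\{x>y\}=\int_0^1\omega$ by (b). The constant is therefore $(1+e^2)\int_0^1\omega=1$, which gives (c).

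\textbf{Nonnegativity.}
Property (c) at $v=0$ says that $f(0)=1-(e^2-1)\omega(0)=0$. Hence $\varphi'(0)=\omega'(0)=-c\sinh1$. By \eqref{eq:third}, $f''(v)=c\,(H'''(v)+\sinh(1-v))<0$. So $f$ is concave, and
\[
 f(x)\ge xf(1)=cxH'(1)\ge0\qquad\text{for }x\in[0,1].
\]
Thus $F\ge0$, and we only need to consider points with $w=x-y\in[0,1]$. If $x\le1$, we use $x\ge w$, the tangent to the convex function $\varphi$ at $0$, and \eqref{eq:values}:
\[
 \rho=f(x)+\varphi(w)-\eta w\ge cw\big(H'(1)-\sinh1-\tfrac12H'(\tfrac12)\big)\ge0.15\,cw\ge0 .
\]
If $x>1$, we use $x\le1+w$ and the tangent to $\varphi$ at $\frac12$:
\[
 \rho=\varphi(w)+\eta(2-x-w)\ge\varphi(w)-\varphi'(\tfrac12)(w-\tfrac12)\ge\varphi(\tfrac12)>0 .
\]
So $\mu$ is nonnegative, and $p\ge\int_0^1\omega>0$.

\textbf{Property (d).}
Since $f\ge0$,
\[
 \zeta(v)\le\omega(0)=\frac{e^{-4}+e^{-2}}{1-e^{-4}}\le\frac{e^{-4-v}+e^{v-2}}{1-e^{-4}}=e^2\omega(v)-e^{-v}.
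\]
By (c), this is the bound $\xi(v)\le1-e^{-v}$. For the other bound, put $z=1-v$. Convexity gives $\varphi(z)\le cz$, and $|\omega'|\le c\sinh1$ on $[0,1]$. Hence
\[
 \zeta(v)=\varphi(z)+\omega(0)-\omega(z)\le c(1+\sinh1)z\le0.23z .
\]
Also $e^2\omega(v)=e^2c\cosh z\ge0.74+0.37z^2$. By (c),
\[
 \xi(v)\le0.26+0.23z-0.37z^2<0.3<1/e .
\]
This completes the proof of Lemma~\ref{lem:coupling}.\qed

\subsection{Maximal Block Size}\label{sec:size}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Lemmas~\ref{lem:periodic} and~\ref{lem:mix}, followed by scaling by $\sigma$, give the scheme on $\R$. A bin with pieces of lengths $a$ and $2\sigma-a$ contains at most $\lceil a\rceil+\lceil2\sigma-a\rceil\le\lceil2\sigma\rceil+1$ integers, in at most two runs. This proves item~1. For large $n$, the middle row of $\alibi$ sums to more than $2\sigma$, because $R>2\sigma$. Item~2 follows from \eqref{eq:rowsum}.
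\end{proof}

Allowing a small error does not help much. Suppose that $n\ge2\sigma\ln(1/\varepsilon)+1$ and that a convex combination of masks is within $\varepsilon<1$ of $\alibi$ in max-norm. Its middle row sum, and hence its largest block, is at least
\[
 \sum_{t\in\Z}(e^{-|t|/\sigma}-\varepsilon)_+\ \ge\ 2\int_0^\infty(e^{-t/\sigma}-\varepsilon)_+\,dt
 =2\sigma\big(1-\varepsilon\ln(e/\varepsilon)\big).
\]
The inequality holds because the trapezoid rule overestimates the integral of a convex function.

\section{Approximation with Bounded Blocks}

\begin{proof}[Proof of Corollary~\ref{cor:alg}]
We use the algorithm of \cite{ww}, which does not rely on contiguity. For each block of each mask, run regular attention on the tokens of that block in their original order. In the causal case, this order makes the restricted operation an ordinary causal one. Row $i$ of $T^{\widetilde M}$ is the average of the $s$ local outputs for token $i$, weighted by their softmax normalizers. A mask with block sizes $b_1,b_2,\ldots$ costs $O(d\sum_jb_j^2)=O(ndB)$ time.

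Each sampled mask satisfies $0\preceq M\preceq BI$. So does their expectation $L$, and hence $\norm{M-L}\le B$. The matrix Hoeffding inequality \cite[Theorem~1.3]{tropp} implies that independent, centered, symmetric $n\times n$ matrices $X_1,\ldots,X_s$ of norm at most $B$ satisfy
\[
 \Pr\Big[\Big\lVert\frac1s\sum_rX_r\Big\rVert\ge\varepsilon\Big]\le2ne^{-s\varepsilon^2/(8B^2)} .
\]
This gives the spectral bound with failure probability $\delta/2$. The scalar Hoeffding inequality and a union bound give $\norm{L-\widetilde M}_{\max}\le\sqrt{\ln(2n/\delta)/s}$ with failure probability at most $\delta/2$. Finally, $\sum_kP_{ik}\widetilde M_{ik}(V_{kj}-T^{\widetilde M}_{ij})=0$, so
\[
 T^L_{ij}-T^{\widetilde M}_{ij}
 =\frac{\sum_kP_{ik}(L-\widetilde M)_{ik}(V_{kj}-T^{\widetilde M}_{ij})}{\sum_kP_{ik}L_{ik}} .
\]
Since $|T^{\widetilde M}_{ij}|\le\norm V_{\max}$, the right side is at most $2\norm{L-\widetilde M}_{\max}\norm V_{\max}/\beta_P$ in absolute value.
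\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:contig}]
In each sample, tokens $1$ and $t$ collide with probability at least $1/s$. With probability at least $1-1/e$ they collide in some sample, and by contiguity their block then has at least $t$ tokens.

The norm of a mask is the size of its largest block, and $\norm L\le R$. So the matrices $X_r=M_r-L$ satisfy $\E\max_r\norm{X_r}\ge(1-1/e)t-R$. With independent uniform signs $\epsilon_r$,
\[
 2\,\E\Big\lVert\sum_rX_r\Big\rVert\ \ge\ \E\Big\lVert\sum_r\epsilon_rX_r\Big\rVert\ \ge\ \E\max_r\norm{X_r}.
\]
The first step is the standard symmetrization inequality. For the second, condition on all the $X_r$ and on the sign of the largest one, and apply Jensen's inequality to the remaining signs.
\end{proof}

\section{Generality: Bounded Blocks beyond ALiBi}

Let $\Lambda_b(t)=(1-|t|/b)_+$. This is the collision probability at distance $t$ for a uniformly shifted grid of width $b$. A convex bias is a mixture of the kernels $\Lambda_b$, and the wide grids in the mixture cause the large blocks. We remove each wide grid by combining it with narrow ones.

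\begin{lemma}\label{lem:group}
Let $a>0$, let $i,j\ge1$ be integers, and let $q_{ij}=\frac{2^i-1}{2^{i+j}-1}$. The kernel $(1-q_{ij})\Lambda_{2^{-i}a}+q_{ij}\Lambda_{2^ja}$ has an LSH scheme in which every bin is a union of $2^i$ half-open intervals of length $2^{-i}a$. Moreover, $(1-q_{ij})/q_{ij}\le2^{j+1}$.
\end{lemma}
\begin{proof}
Take a uniformly shifted grid of width $2^ja$. Divide each of its intervals into $2^{i+j}$ equal cells, and partition these cells uniformly at random into $2^j$ bins of $2^i$ cells each. Two points at distance $t$ share a cell with probability $\Lambda_{2^{-i}a}(t)$. They lie in different cells of the same interval with probability $\Lambda_{2^ja}(t)-\Lambda_{2^{-i}a}(t)$, and in that case they collide with probability $q_{ij}$. Finally, $(1-q_{ij})/q_{ij}=2^i(2^j-1)/(2^i-1)\le2^{j+1}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:general}]
Since $g$ is nonnegative, convex and integrable, both $g$ and $g'$ tend to zero at infinity. Integrating twice gives P\'olya's representation
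\[
 g(t)=\int_0^\infty\Lambda_b(t)\,\gamma(db),\qquad\gamma(db)=b\,g''(b)\,db .
\]
Here $\gamma$ is a probability measure, because $g(0)=1$. Its mean is $2\int_0^\infty g$, which is at most $R$ by the trapezoid rule.

Every $b>0$ has a unique expression $b=2^ja$ with $a\in(12R,24R]$ and $j\in\Z$. Writing $b_j=2^ja$ and $w_j=b_j^2g''(b_j)$, we get
\begin{equation}\label{eq:orbits}
 g(t)=\int_{12R}^{24R}\sum_{j\in\Z}w_j\Lambda_{b_j}(t)\,\frac{da}a .
\end{equation}
Fix $a$. Since $g''$ is nonincreasing,
\[
 \gamma((b_j,b_{j+1}])\le\frac32w_j\qquad\text{and}\qquad
 \int_{b_{j-1}}^{b_j}b\,\gamma(db)\ge\frac7{24}\,2^ja\,w_j .
\]
Sum the first inequality over $j\le-1$ and the second over $j\ge1$. Markov's inequality gives $\gamma((0,a])\ge11/12$, so
\begin{equation}\label{eq:supply}
 w_-:=\sum_{i\ge1}w_{-i}\ \ge\ \frac{11}{18}\ >\ \frac47\ \ge\ \frac{48R}{7a}\ \ge\ \sum_{j\ge1}2^{j+1}w_j .
\end{equation}

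We only need to match $g$ at integer distances, where all kernels $\Lambda_b$ with $b\le1$ coincide. Let $i_0\ge1$ satisfy $b_{-i_0}\in(\frac12,1]$. It exists because $a>12$. Move all the weights $w_{-i}$ with $i>i_0$ onto $w_{-i_0}$. This changes neither $w_-$ nor the sum in \eqref{eq:orbits} at integer $t$.

For $1\le i\le i_0$ and $j\ge1$, use the scheme of Lemma~\ref{lem:group} with weight $w_{-i}w_j/(w_-q_{ij})$. Together, these schemes contribute $\Lambda_{b_j}$ with weight exactly $w_j$ for each $j\ge1$. By \eqref{eq:supply}, they contribute $\Lambda_{b_{-i}}$ with weight at most
\[
 \frac{w_{-i}}{w_-}\sum_{j\ge1}2^{j+1}w_j\le w_{-i}.
\]
Supply the remaining weight of each $\Lambda_{b_{-i}}$, and the weight $w_0$ of $\Lambda_a$, by ordinary shifted grids. Then mix over $a$ as in \eqref{eq:orbits}. The mixture has collision probability $g$ at integer distances, and its total weight is $g(0)=1$.

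Every bin has length at most $a$ and is a union of intervals of some length $\ell>\frac12$. Each such interval contains at most $\lceil\ell\rceil\le2\ell$ integers. So every block has at most $2a\le48R$ tokens.
\end{proof}

Lemma~\ref{lem:group} needs the narrow width to divide the wide one. The monotonicity of $g''$ ensured that enough such widths are available. The next proof shows that divisibility is a real obstruction.

\begin{proof}[Proof of Proposition~\ref{prop:convex}]
Let $g=(1-\frac1m)\Lambda_2+\frac1m\Lambda_m$. It is convex on $[0,\infty)$, it has $R=3-2/m$, and it is realized by a mixture of two shifted grids. Suppose that for arbitrarily large $n$ it had a scheme with all blocks smaller than $m$. Center these contexts at the origin and take a weak limit on the compact space $\{0,1\}^{\Z\times\Z}$. This gives a random partition of $\Z$ with collision probabilities $g$ and all blocks smaller than $m$.

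For a block $A$ put $\partial_A(i)=\mathbf 1_A(i)-\mathbf 1_A(i-1)$, and call $i$ an \emph{end} of $A$ if $\partial_A(i)\ne0$. Consecutive ends of a block have opposite signs. Expanding the product shows that for all $i\in\Z$ and $k\ge1$,
\begin{equation}\label{eq:ends}
 -\E\sum_A\partial_A(i)\,\partial_A(i+k)=g(k-1)-2g(k)+g(k+1).
\end{equation}
The right side is positive for $k\in\{2,m\}$ and zero otherwise.

Let $k$ be the least odd number such that, with positive probability, some block has two ends at distance $k$. It exists by \eqref{eq:ends} applied to $m$. Almost surely, any two ends of a block at distance $k$ are consecutive, since an end between them would create a smaller odd distance. For this $k$ there is thus no cancellation in \eqref{eq:ends}, and the left side is positive for some $i$. Hence $k=m$.

Two consecutive ends at distance $m$ enclose either a run of $m$ tokens or a gap of $m$ tokens. The first is excluded by our assumption on the block sizes. The second gives a collision at distance $m+1$, which is excluded by $g(m+1)=0$. This is a contradiction.
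\end{proof}

\section{Related Work}

The closest work is \cite{ww}, from which we take the positional LSH framework, the attention algorithm and the parameter $\beta_P$. That paper also gives a contiguous scheme for logarithmic KERPLE, without block size or spectral norm bounds. Exact LSH for similarities was formalized by Charikar \cite{charikar}. Schemes for the Laplacian kernel include Random Binning Features \cite{rr}, Mondrian partitions \cite{mondrian} and the scheme of Backurs, Indyk and Wagner \cite{biw}. On the line, all three produce intervals of varying length. Gorodissky and Wagner \cite{gw} recently gave exact schemes for $p$-exponential kernels based on Poisson hyperplanes. Chen, Cheng and Liu \cite{polya} developed the connection between P\'olya's representation and random binning, which is the starting point for Theorem~\ref{thm:general}. To our knowledge, no earlier exact scheme for the Laplacian kernel has bins of bounded measure.

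Uneven buckets are a familiar difficulty in content-based LSH attention. Reformer \cite{reformer} and SMYRF \cite{smyrf} sort the tokens by hash value and cut the list into equal chunks. This balances the computation, but does not aim to preserve prescribed collision probabilities.

In stochastic geometry, $t\mapsto|A\cap(A+t)|$ is Matheron's covariogram. Galerne and Lachi\`eze-Rey \cite{glr} study which functions are covariograms of random sets. Translation-invariant partitions into cells of equal volume are known as fair allocations \cite{hhp,hm}, and they are usually built around a given point process. In this language, Theorem~\ref{thm:main} constructs a fair partition of the line whose mean covariogram is exactly exponential.

\section{Conclusions and Limitations}

Allowing one gap per block removes the variation in bin size from positional LSH for ALiBi. The longest attention operation then has, up to rounding, the length of the average one, regardless of the number of samples or the context length. For a broad class of other biases, non-contiguous blocks come within a constant factor of this optimum and give spectral norm convergence at the Monte Carlo rate.

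Our improvement concerns the largest block and the worst-case running time. By \eqref{eq:rowsum}, all exact schemes for a given bias evaluate the same expected number of query--key pairs. We have not run experiments and make no claim about wall-clock time. When $2\sigma$ is not an integer, our upper and lower bounds differ by one token. The constant $48$ in Theorem~\ref{thm:general} is not optimized, and the blocks there may have many runs. We do not know whether every integrable mixture of Laplacian kernels has an LSH scheme with bins of exactly equal length.

\begin{thebibliography}{99}

\bibitem{biw} A.~Backurs, P.~Indyk and T.~Wagner. Space and time efficient kernel density estimation in high dimensions. \emph{NeurIPS}, 2019.

\bibitem{mondrian} M.~Balog, B.~Lakshminarayanan, Z.~Ghahramani, D.~M.~Roy and Y.~W.~Teh. The Mondrian kernel. \emph{UAI}, 2016. arXiv:1606.05241.

\bibitem{charikar} M.~Charikar. Similarity estimation techniques from rounding algorithms. \emph{STOC}, 2002.

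\bibitem{polya} J.~Chen, D.~Cheng and Y.~Liu. On Bochner's and Polya's characterizations of positive-definite kernels and the respective random feature maps. arXiv:1610.08861, 2016.

\bibitem{kerple} T.-C.~Chi, T.-H.~Fan, P.~J.~Ramadge and A.~I.~Rudnicky. KERPLE: Kernelized relative positional embedding for length extrapolation. \emph{NeurIPS}, 2022.

\bibitem{smyrf} G.~Daras, N.~Kitaev, A.~Odena and A.~G.~Dimakis. SMYRF: Efficient attention using asymmetric clustering. \emph{NeurIPS}, 2020.

\bibitem{glr} B.~Galerne and R.~Lachi\`eze-Rey. Random measurable sets and covariogram realisability problems. arXiv:1405.6333, 2014.

\bibitem{gw} B.~Gorodissky and T.~Wagner. Locality sensitive hashing for $p$-exponential kernels with applications to density estimation. arXiv:2610.05174, 2026.

\bibitem{hhp} C.~Hoffman, A.~E.~Holroyd and Y.~Peres. A stable marriage of Poisson and Lebesgue. \emph{Annals of Probability}, 2006. arXiv:math/0505668.

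\bibitem{hm} A.~E.~Holroyd and J.~B.~Martin. Poisson allocations with bounded connected cells. arXiv:1410.2642, 2014.

\bibitem{reformer} N.~Kitaev, \L.~Kaiser and A.~Levskaya. Reformer: The efficient transformer. \emph{ICLR}, 2020.

\bibitem{press} O.~Press, N.~A.~Smith and M.~Lewis. Train short, test long: Attention with linear biases enables input length extrapolation. \emph{ICLR}, 2022.

\bibitem{rr} A.~Rahimi and B.~Recht. Random features for large-scale kernel machines. \emph{NIPS}, 2007.

\bibitem{tropp} J.~A.~Tropp. User-friendly tail bounds for sums of random matrices. \emph{Foundations of Computational Mathematics}, 12:389--434, 2012.

\bibitem{ww} D.~Wolfson and T.~Wagner. Positional LSH: Binary block matrix approximation for attention with linear biases. arXiv:2605.09472, 2026.

\end{thebibliography}

\end{document}
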